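\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,enumitem}
\usepackage{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{cond}[defi]{Condition}
\theoremstyle{plain}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{coro}[defi]{Corollary}
\newtheorem{lemm}[defi]{Lemma}
\setlist[enumerate,1]{label=(\alph*)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\bfX}{\boldsymbol{X}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfone}{\boldsymbol{1}}
\newcommand{\Fd}{\mathcal{F}_d}

\title{Expected shortfall and marginal expected shortfall\\ under given $m$-variate margins}
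\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected shortfall of a financial system and the marginal expected shortfalls of its $d$ members depend on the joint law of all the losses, whereas dependence is usually fitted on a few institutions at a time. For nonnegative integrable losses, we determine how much these measures can change when all the $m$-variate margins are held fixed. We find the worst-case ratio of two system expected shortfalls, up to absolute constants, for every $d$, every $m$ and every level $1-p\geq 1/2$. A small relative error $\varepsilon$ is guaranteed precisely when $m$ reaches the order $\min\{d,\sqrt{d\log(1/p)/\varepsilon}\}$. For the vector of marginal expected shortfalls, in relative $L_1$ distance, $m$ must in general be of order $d$. If the market loss of the reference model is heavy-tailed, in the sense of a bounded von Mises ratio, then the order $\min\{d,\sqrt{d/\varepsilon}\}$ suffices at all levels simultaneously. This is sharp even among regularly varying models with the same Pareto market loss and the same angular measure. The bounds also give the best accuracy available from data that record at most $m$ institutions at a time.
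\end{abstract}

\section{Introduction}\label{sec:intro}

A regulator who measures systemic risk needs to know how large the loss of the financial system is in a crisis, and who bears it. Let $X_j\geq0$ be the loss of the $j$th of $d$ institutions, $R=X_1+\cdots+X_d$ the loss of the market and $Q_R(\tau)$ its quantile at level $\tau=1-p$. For continuous $R$, the two questions are answered by the Expected Shortfall (ES) of the system and by the Marginal Expected Shortfall (MES) of each institution \citep{acharya2017},
\begin{equation}\label{eq:def}
\Theta(\tau)=\E(R\mid R>Q_R(\tau)),\qquad \theta_j(\tau)=\E(X_j\mid R>Q_R(\tau)).
\end{equation}

Inference for the extreme MES was developed with bivariate extreme value theory by \citet{cai2015}. \citet{padoan2023} argue that the dependence among the many members of a market should be taken into account, and they work under $d$-variate regular variation. Their argument raises a quantitative question: \emph{how many institutions must be modelled jointly before the quantities in \eqref{eq:def} are determined?} We suppose that the law of every group of $m$ institutions is known exactly, and ask how far apart two compatible models can be. The answer limits every method that sees the data only through such groups, such as pairwise likelihoods and tail dependence matrices.

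This is the Fr\'echet problem with overlapping margins. Bounds and algorithms are available for special patterns of overlap, see \citet{embrechts2010}, \citet{doan2015} and \citet{dhara2021}. Duality for the complete system of $m$-variate margins is studied by \citet{gladkov2022}, and pairwise information under log-concavity in \citet{logconcave2027}. \citet{chen2025} bound the MES when the univariate margins are known. Under regular variation, \citet{yuen2020} bound the limiting Value-at-Risk given extremal coefficients, and \citet{kiriliouk2022} approximate failure probabilities from pairwise coefficients. To our knowledge, the size of the uncertainty as a function of $d$, $m$ and $\tau$ has not been determined.

Our first contribution determines it for the ES, assuming only that the losses are nonnegative and integrable. For all $1\le m\le d$ and $p\le1/2$, the largest ratio of two compatible values of $\Theta(\tau)$ is, up to absolute constants,
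\begin{equation}\label{eq:Psi}
\Psi(d,m,p)=\min\left\{\frac dm,\ \min_{1\le k\le m}\max\left(p^{-1/k},\Big(\frac{kd}{m^2}\Big)^{1-1/k}\right)\right\},
\end{equation}
where $k$ ranges over the integers. When $d\log(1/p)/m^2\le1$ and $m$ is at most a fixed small fraction of $d$, the ratio exceeds one by an amount of exact order $d\log(1/p)/m^2$. At a fixed level, therefore, groups of bounded size never suffice in a large market, while groups much larger than $\sqrt d$ always do.

Our second contribution concerns the MES. Without further assumptions, a fixed fraction of the ES can be moved between institutions even when $m$ is proportional to $d$. A heavy-tailed market loss prevents this. If the von Mises ratio of $R$ is bounded in one model and $m^2/d$ is large, then every model with the same $m$-variate margins has the same MES vector up to a relative $L_1$ error of order $d/m^2$, uniformly in the level. The order is attained by regularly varying models, again for $m$ up to a small fraction of $d$. Finally, we deduce matching possibility and impossibility statements for inference.

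The proofs draw on complexity theory. The threshold $\sqrt d$ was discovered for the probability of a union of events by \citet{linial1990}. It was refined, and extended to symmetric Boolean functions, by \citet{paturi1992}, \citet{kahn1996}, \citet{buhrman1999}, \citet{dewolf2008} and \citet{sherstov2009}. See \citet{nayak1999} for approximate counting and \citet{bogdanov2016} for the link with laws that share their margins. The closest result for real summands is the quantum algorithm of \citet{apeldoorn2024}. It sums $d$ nonnegative numbers with relative error $\varepsilon$ and failure probability $p$ in $O(\sqrt{d\log(1/p)/\varepsilon})$ queries. Through the polynomial method \citep{beals2001}, this already compares quantiles of $R$ at neighbouring levels, at the order of our upper bound in Theorem~\ref{theo:ES}(b). We borrow their separation of large and small summands, but argue directly with polynomials. Formula \eqref{eq:Psi}, the ES bounds with their matching examples, and the results on the MES are, as far as we know, new.

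Section~\ref{sec:model} describes the setting and states the main theorems. Section~\ref{sec:inference} treats inference and Section~\ref{sec:application} gives exact examples for a market of 23 banks. The proofs are in the appendices.

\section{Statistical model}\label{sec:model}

Let $\Fd$ be the set of laws of $\bfX=(X_1,\ldots,X_d)^\top$ on $[0,\infty)^d$ with $0<\E R<\infty$. To allow for atoms, call a random variable $\zeta\in[0,1]$ a \emph{tail weight} if $\E\zeta=p$ and, for some $t$, we have $\zeta=1$ on $\{R>t\}$ and $\zeta=0$ on $\{R<t\}$ almost surely. One can always take $t=Q_R(\tau)$. We set $\theta_j(\tau)=\E(X_j\zeta)/p$, which agrees with \eqref{eq:def} for continuous $R$. Our results hold for every choice of $\zeta$. The sum $\Theta(\tau)=\sum_j\theta_j(\tau)$ equals $\ES(R)$, where
\begin{equation}\label{eq:RU}
\ES(Y)=\min_{t}\left\{t+p^{-1}\E(Y-t)_+\right\}
\end{equation}
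and the minimum is attained at the $\tau$-quantile of $Y$ \citep{rockafellar2002}. By \eqref{eq:RU}, $\ES$ is monotone, positively homogeneous and subadditive, and it does not increase under conditional expectation. A superscript or subscript indicates the law in use.

For $1\le m\le d$, write $F\sim_mG$ if all the $m$-variate margins of $F$ and $G$ coincide. The ambiguity of the ES is
$$
\Lambda(d,m,p)=\sup\left\{\frac{\Theta^F(1-p)}{\Theta^G(1-p)}:\ F,G\in\Fd,\ F\sim_mG\right\}.
$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. In $c_\gamma$, $C_a$ and the like, the constant depends only on the indicated parameter. Our first main result is the following.

\begin{theo}\label{theo:ES}
Let $1\le m\le d$ and $0<p\le1/2$.
\begin{enumerate}
\item With $\Psi$ as in \eqref{eq:Psi}, we have $c\,\Psi(d,m,p)\le\Lambda(d,m,p)\le C\,\Psi(d,m,p)$.
\item We have
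$$
\Lambda(d,m,p)\le1+C\,\frac{d\log(1/p)}{m^2},
$$
and, if $m\le cd$,
$$
\Lambda(d,m,p)\geq1+c\min\left\{1,\frac{d\log(1/p)}{m^2}\right\}.
$$
\end{enumerate}
\end{theo}

For pairs, part (a) gives the order $\min\{d,\,1/p,\,\sqrt d+p^{-1/2}\}$. If $m\le p\sqrt d$ it gives the order $1/p$. Since $\E R\le\Theta\le\E R/p$ for every law, the $m$-variate margins are then, in the worst case and up to a constant, no more informative than the means. Part (b) and the identity $\Lambda(d,d,p)=1$ immediately give the group size needed for a prescribed accuracy.

\begin{coro}\label{coro:order}
There is an absolute $\varepsilon_0>0$ such that, for all $d\geq1$, $0<p\le1/2$ and $0<\varepsilon\le\varepsilon_0$, the least $m$ with $\Lambda(d,m,p)\le1+\varepsilon$ is within absolute constant factors of
$$
\min\left\{d,\sqrt{d\log(1/p)/\varepsilon}\right\}.
$$
\end{coro}

Multiplying the coordinates by nonnegative weights preserves $\sim_m$, so the upper bounds hold for all long-only portfolios at once. The examples behind the lower bounds have bounded support. Mixing both with an arbitrarily small amount of a common integrable, regularly varying law shows that regular variation alone does not improve Theorem~\ref{theo:ES}.

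We turn to the allocation of the ES, which we compare through
$$
\Delta(F,G;\tau)=\frac{1}{\Theta^G(\tau)}\sum_{j=1}^d\left|\theta_j^F(\tau)-\theta_j^G(\tau)\right|.
$$
The following condition is imposed on one of the two laws only.

\begin{cond}\label{cond:tail}
Under $G$, the market loss has a density $f_R$, and for some $a\geq1$
$$
xf_R(x)\le a\,\Prob_G(R>x)\qquad\text{for almost all }x>0.
$$
\end{cond}

The density assumptions of \citet{padoan2023}, with tail index $\gamma$, imply that the von Mises ratio $xf_R(x)/\Prob(R>x)$ tends to $1/\gamma$. Condition~\ref{cond:tail} then holds for some $a$ as soon as $xf_R(x)$ is bounded on bounded sets. For the Pareto law
\begin{equation}\label{eq:pareto}
\Prob(R>x)=(1+x)^{-1/\gamma},\qquad x\geq0,\quad 0<\gamma<1,
\end{equation}
it holds with $a=1/\gamma$.

\begin{theo}\label{theo:MES}
Let $1\le m\le d$.
\begin{enumerate}
\item Let $G\in\Fd$ satisfy Condition~\ref{cond:tail} and let $m^2\geq C_ad$. Then every $F\sim_mG$ satisfies
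$$
\sup_{0<\tau<1}\Delta(F,G;\tau)\le C_a\,\frac d{m^2}.
$$
\item Let $0<\gamma<1$, $1/2\le\tau<1$, $m\le c_\gamma d$, and let $H$ be a probability measure on the unit simplex. There are laws $F\sim_mG$, both regularly varying with angular measure $H$ and both satisfying \eqref{eq:pareto}, such that
$$
\Delta(F,G;\tau)\geq c_\gamma\min\{1,d/m^2\}.
$$
\item Let $1/2\le\tau<1$ and $m\le cd$. There are laws $F\sim_mG$ in $\Fd$, under which $R$ has the same continuous distribution, such that $\Delta(F,G;\tau)\geq c$.
\end{enumerate}
\end{theo}

Thus, under Condition~\ref{cond:tail} with a fixed $a>1$, the group size needed for a small error $\varepsilon$ is of order $\min\{d,\sqrt{d/\varepsilon}\}$ at every level $\tau\geq1/2$. Without a tail condition it is of order $d$. In (b) and (c) the two models also share the distribution of the market loss, so knowing that distribution does not help. The examples depend on $\tau$, and we make no lower-bound claim about the limit $\tau\uparrow1$ for a fixed pair of laws.

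\section{Inference}\label{sec:inference}

Let $\bfX_1,\ldots,\bfX_n$ be i.i.d.\ with law $G$. We call an estimator \emph{$m$-wise} if it reads at most $m$ coordinates of each observation. The coordinates may be chosen one after another, using what has already been read. In this section $d$, $m$ and $\tau\geq1/2$ are fixed, and $\Lambda=\Lambda(d,m,p)$.

\begin{prop}\label{prop:inference}
\leavevmode
\begin{enumerate}
\item Let $G\in\Fd$ and let $F_n\in\Fd$ be fitted models whose means converge, and whose $m$-variate margins converge weakly, to those of $G$. Then all limit points of $\Theta^{F_n}/\Theta^G$ lie in $[1/\Lambda,\Lambda]$. Under the assumptions of Theorem~\ref{theo:MES}(a), $\limsup_n\Delta(F_n,G;\tau)\le C_ad/m^2$.
\item If an $m$-wise estimator satisfies $\liminf_n\Prob_G(1/\lambda\le\widehat\Theta_n/\Theta^G\le\lambda)>1/2$ for every $G\in\Fd$, then $\lambda\geq\sqrt\Lambda$.
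\item Let $0<\gamma<1$ and $m\le c_\gamma d$. If an $m$-wise estimator satisfies
$$
\liminf_n\Prob_G\Big(\sum_j|\widehat\theta_{j,n}-\theta_j^G|\le\varepsilon\,\Theta^G\Big)>1/2
$$
for every regularly varying $G$ obeying \eqref{eq:pareto}, then $\varepsilon\geq c_\gamma\min\{1,d/m^2\}$.
\end{enumerate}
\end{prop}

An $m$-wise procedure can meet the hypothesis of (a) almost surely. It cycles through the groups of size $m$, and picks a law that minimises, within $1/n$, the largest Wasserstein-1 distance between its margins and the empirical ones. The orders in Section~\ref{sec:model} therefore describe the best large-sample accuracy of $m$-wise inference. Parts (b) and (c) do not apply to estimators that observe $R$ together with $X_j$, such as those of \citet{cai2015} and \citet{padoan2023}, because computing $R$ reads all $d$ coordinates.

\section{Examples for the macroprudential application}\label{sec:application}

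\citet{padoan2023} analyse $d=23$ banks at levels up to $\tau=0.9995$. Our constants are not optimised, but the simplest construction of Appendix~\ref{app:lower} gives exact examples of this size. Let a uniformly chosen set of $S$ banks lose one unit each, and let the others lose nothing. The $m$-variate margins then depend only on the first $m$ moments of $S$. In each row of Table~\ref{tab:examples} these moments agree. The first row attains the bound $\Lambda\le d/m$ proved in Appendix~\ref{app:upper}, so $\Lambda(23,2,0.0005)=11.5$. These are constructed worst cases, not estimates for the actual banks.

\begin{table}[ht]
\centering
\begin{tabular}{cllccc}
\toprule
$m$ & Law of $S$ under $F$ & Law of $S$ under $G$ & $\Theta^F$ & $\Theta^G$ & Ratio\\
\midrule
2 & $(483\delta_1+\delta_{23})/484$ & $(231\delta_0+253\delta_2)/484$ & 23 & 2 & 11.5\\
3 & $(364\delta_0+1260\delta_2+\delta_{15})/1625$ & $(1170\delta_1+455\delta_3)/1625$ & 15 & 3 & 5\\
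4 & $(560\delta_1+720\delta_3+\delta_{10})/1281$ & $(126\delta_0+945\delta_2+210\delta_4)/1281$ & 10 & 4 & 2.5\\
\bottomrule
\end{tabular}
\caption{Models for 23 banks with equal $m$-variate margins, and their ES at level $0.9995$.}
\label{tab:examples}
\end{table}

\appendix

\section{Polynomial tools}\label{app:tools}

In the appendices we write
$$
D=d/m^2,\qquad L=1/D,\qquad r=\log(1/p),\qquad (s)_h=s(s-1)\cdots(s-h+1),
$$
and we also use $R$ for the function $x_1+\cdots+x_d$. A function on $[0,\infty)^d$ is \emph{$m$-local} if it is a finite sum of Borel functions of at most linear growth, each depending on at most $m$ coordinates. Such a function has the same mean under $F$ and $G$ whenever $F\sim_mG$.

The first two lemmas are versions of the classical Fej\'er and Jackson constructions.

\begin{lemm}\label{lem:fejer}
Let $A>0$, let $n\geq1$ be an integer and put $N=A/n^2$. There is a polynomial $\Phi$ of degree at most $n-1$ such that
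$$
\tfrac18\min(1,N/y)\le\Phi(y)\le\min(1,N/y),\qquad 0\le y\le A.
$$
\end{lemm}

\begin{proof}
Write $y=A\sin^2\phi$ with $\phi\in[0,\pi/2]$, and let $\mu=n^{-1}\sum_{i=1}^n\sin^2(i\phi)$. Then $\Phi(y)=\mu/(n^2\sin^2\phi)=\mu N/y$ is a polynomial in $y$ of degree $n-1$. Since $|\sin(i\phi)|\le i\sin\phi$, we have $\mu\le\min(1,y/N)$. If $n\phi\le\pi/2$, then $\sin(i\phi)\geq2i\phi/\pi$ gives $\mu\geq4n^2\phi^2/(3\pi^2)\geq y/(8N)$. Otherwise $n\sin\phi\geq1$, and
\[
\mu=\frac12-\frac{\sin((2n+1)\phi)-\sin\phi}{4n\sin\phi}\geq\frac14.\qedhere
\]
\end{proof}

\begin{lemm}\label{lem:jackson}
There is an absolute $C_0\geq1$ with the following property. For $A\geq3$ and $0<\eta\le1/4$ there is a polynomial $J$ of degree at most $\sqrt A/\eta$ such that
$$
|J(y)|\le\frac{C_0}{1+|y-1|/\eta}\quad\text{on }[0,A],\qquad J(y)\geq1\quad\text{if }|y-1|\le\eta/C_0.
$$
\end{lemm}

\begin{proof}
Let $n=\lceil\sqrt A/\eta\rceil$ and let $T_n$ be the Chebyshev polynomial. The zeros $z_i=\sin^2((2i-1)\pi/(4n))$ of $T_n(1-2z)$ satisfy $z_1\le1/A<z_n$ and $z_{i+1}\le9z_i$. Hence $A'=1/z_i\in[A,9A]$ for some $i$. On $[0,A']$,
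$$
T_n(1-2y/A')=\pm\sin\phi(y),\qquad\phi(y)=\int_1^y\frac{n\,\diff v}{\sqrt{v(A'-v)}},
$$
and $c/\eta\le\phi'\le C/\eta$ on $[1/2,3/2]$. A suitable absolute multiple of the polynomial $\eta\sin\phi(y)/(y-1)$ has the stated properties.
\end{proof}

The next polynomial vanishes on small counts and grows only linearly on large ones.

\begin{lemm}\label{lem:count}
Let $2\le h\le m$ and $N\geq\max(2h,9h^2D)$ be integers, and put $\kappa=128^3$. There is a polynomial $\Xi$ of degree at most $m$ such that, for $s\in\{0,\ldots,d\}$,
$$
0\le\Xi(s)\le\min\left\{s,\Big(\frac\kappa N\Big)^{h-1}(s)_h\right\},\qquad
\Xi(s)\geq\frac s2\min\Big(1,\frac{s}{\kappa N}\Big)^{h-1}\quad\text{if }s\geq2h.
$$
\end{lemm}

\begin{proof}
Let $n=1+\lfloor(m-h)/(2h)\rfloor\geq m/(3h)$ and $A=Nn^2\geq\max(d,N)$. Take $\Phi$ from Lemma~\ref{lem:fejer}, and for integers $s\geq1$ set
$$
\psi(s)=\frac1Z\sum_{v=2}^s\binom{v-2}{h-2}\Phi(v)^{2h},
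$$
where $Z$ is chosen so that $\psi(A)=1$. Then $\psi$ extends to a polynomial, and $\Xi(s)=s\psi(s)$ has degree at most $h+2h(n-1)\le m$.

Put $Z_0=N^{h-1}/(h-1)!$. We have $\sum_{v=2}^s\binom{v-2}{h-2}=\binom{s-1}{h-1}$, which is at least $(s/2)^{h-1}/(h-1)!$ for $s\geq2h$. For $s\geq N$, the terms with $s<v\le A$ add up to at most
$$
\sum_{v>s}\frac{v^{h-2}}{(h-2)!}\Big(\frac Nv\Big)^{2h}\le Z_0\Big(\frac Ns\Big)^{h+1}.
$$
It follows that $128^{-h}Z_0\le Z\le2Z_0$. Hence $0\le\psi(s)\le\min\{1,128^h\binom{s-1}{h-1}/Z_0\}$ for $1\le s\le A$, which gives the upper bound. Moreover $\psi(s)\geq\frac12128^{-h}\min(1,s/N)^{h-1}$ for $s\geq2h$, and $\psi(s)\geq1/2$ for $s\geq128N$. Since $h\le2(h-1)$, the lower bound follows.
\end{proof}

The last lemma lets us work as if $R$ were confined to $[0,3d/\ell]$.

\begin{lemm}\label{lem:transfer}
Let $1\le\ell\le d$ be an integer, $A=3d/\ell$ and $Y=\sum_jx_j\ind(x_j>1/\ell)$. For every polynomial $P$ there is a $(\deg P+28\sqrt{d\ell})$-local function $\widetilde P$, with bounded terms, such that:
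\begin{enumerate}
\item if $Y\le2$, then $R\le A$ and $\widetilde P(\bfx)=P(R)$;
\item if $Y>2$, then $|\widetilde P(\bfx)|\le e^{-\ell}\max_{[0,A]}|P|$.
\end{enumerate}
\end{lemm}

\begin{proof}
Take $\Phi$ from Lemma~\ref{lem:fejer} on $[0,d]$ with $n=\lceil6\sqrt{d/\ell}\rceil$, so that $N\le\ell/36$. Let
$$
\chi(s)=\Big(\frac{\Phi(s)}{\Phi(0)}\Big)^{4\ell}\prod_{i=1}^{2\ell}\Big(1-\frac si\Big).
$$
Its degree is at most $26\sqrt{d\ell}$, and $\chi(0)=1$, $\chi(1)=\cdots=\chi(2\ell)=0$. For integers $2\ell<s\le d$,
$$
|\chi(s)|\le\Big(\frac{8N}s\Big)^{4\ell}\Big(\frac{es}{2\ell}\Big)^{2\ell}\le\Big(\frac{\ell}{e^2s}\Big)^{2\ell}.
$$
Let $I=\{j:x_j>1/\ell\}$, $S=|I|$, $R'=R-Y\le d/\ell$ and $x_B=\sum_{j\in B}x_j$. Define
$$
\widetilde P(\bfx)=\sum_{B\subseteq\{1,\ldots,d\}}\ind(B\subseteq I,\ x_B\le2)\,P(x_B+R')\,\chi(S-|B|).
$$
Only sets with $|B|<2\ell$ contribute, and the indicator depends only on the coordinates in $B$. Both $R'$ and $S$ are sums of bounded functions of one coordinate. Expanding the two polynomials proves the claim on locality. In every contributing term, $x_B+R'\le2+d/\ell\le A$.

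If $Y\le2$, then $S<2\ell$ and only $B=I$ contributes, which proves (a). If $Y>2$, the set $B=I$ does not contribute. A nonzero term then has $S-|B|>2\ell$, and so $S>2\ell$ and $S-|B|\geq S/2$. There are at most $(eS/(2\ell))^{2\ell}$ such terms, and in each of them $|\chi|\le(2\ell/(e^2S))^{2\ell}$. The product of these two bounds is $e^{-2\ell}$, which proves (b).
\end{proof}

\section{Upper bounds}\label{app:upper}

Throughout this appendix $F\sim_mG$.

\subsection{Proof of the upper bound in Theorem~\ref{theo:ES}(a)}

The variable $R$ is $d/m$ times the average of the sums $\sum_{j\in B}X_j$ over $|B|=m$. Each such sum is at most $R$ and has the same law under $F$ and $G$. Subadditivity gives $\Lambda\le d/m$. The inequalities $\E R\le\Theta\le\E R/p$ give $\Lambda\le1/p$, which is the term $k=1$ of \eqref{eq:Psi}.

Fix $2\le k\le m$ and rescale so that $\Theta^G=1$. Then $Q_R^G\le1$, and by \eqref{eq:RU}
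\begin{equation}\label{eq:Gtail}
\E_G[R\ind(R>2)]\le2\E_G(R-1)_+\le2p.
\end{equation}
We split the losses according to their size.

\emph{Step 1: large losses.} If $L<900$, let $x_0=2$. Otherwise let $\ell=\lfloor L/900\rfloor$ and $x_0=1/\ell$. Put $Y=\sum_jX_j\ind(X_j>x_0)$. In the first case, $\E_FY=\E_GY\le2p$. In the second, apply Lemma~\ref{lem:transfer} with $P=1$. The function $Y(1-\widetilde P)$ is $m$-local, because $1+28\sqrt{d\ell}\le m$. It vanishes if $Y\le2$, and otherwise lies between $(1-e^{-1})Y$ and $(1+e^{-1})Y$. Hence $\E_F[Y\ind(Y>2)]\le6p$ by \eqref{eq:Gtail}. In both cases $\ES^F(Y)\le8$.

\emph{Step 2: reduction to counts.} Let $\mathcal H$ be the set of powers of two in $(2/x_0,k]$. Each $h\in\mathcal H$ satisfies $h\geq2$ and $900hD\geq1$. With $U_1,\ldots,U_d$ i.i.d.\ uniform on $(0,1)$ and independent of $\bfX$, put
$$
S_h=\sum_j\ind(X_j>2/h),\qquad S_*=\sum_j\ind(U_j\le kX_j/2).
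$$
A number $x\in(4/k,x_0]$ lies in $(2/h,4/h]$ for some $h\in\mathcal H$. A number $x\in[0,4/k]$ is at most $(4/k)\min(1,kx/2)$. Therefore $R\le Y+\sum_{h\in\mathcal H}4S_h/h+4\E(S_*\mid\bfX)/k$, and
\begin{equation}\label{eq:split}
\Theta^F\le8+\sum_{h\in\mathcal H}\frac4h\ES^F(S_h)+\frac4k\ES^F(S_*).
\end{equation}

\emph{Step 3: one count.} We treat both kinds of count together. For $S=S_h$ put $\iota=0$ and $z=1$. For $S=S_*$ put $h=k$, $\iota=1$ and $z=p^{-1/k}$. In either case the first $m$ moments of $S$ agree under $F$ and $G$, and $\E(S\mid\bfX)\le hR/2$. On $\{R\le2\}$ we have $\E((S)_h\mid\bfX)\le\iota h^h$. Indeed, $S_h<h$ there, while $\E((S_*)_k\mid\bfX)\le\{\E(S_*\mid\bfX)\}^k$ by conditional independence. Let
$$
\nu=\lceil\max(9hD,\kappa z)\rceil,\qquad K=\kappa^2\max(\nu^{1-1/h},z),
$$
and take $\Xi$ from Lemma~\ref{lem:count} with $N=h\nu$. Splitting at $R=2$ and using \eqref{eq:Gtail},
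$$
\E_F\Xi(S)=\E_G\Xi(S)\le hp+\iota h(\kappa/\nu)^{h-1}.
$$
The lower bound on $\Xi$ then gives
$$
\E_F[S\ind(S>Kh)]\le2hp\max\Big(1,\frac{\kappa\nu}K\Big)^{h-1}+2\iota h\max\Big(\frac\kappa\nu,\frac{\kappa^2}K\Big)^{h-1}.
$$
The first term is at most $2hpK$, since $(\kappa\nu)^{h-1}\le K^h$. If $\iota=1$, the second is at most $2hz^{1-h}=2hpz\le2hpK$. By \eqref{eq:RU},
$$
\ES^F(S)/h\le5K\le C\max\{(hD)^{1-1/h},z\}.
$$

For $S=S_h$ the last maximum is at most $(900hD)^{1-1/k}$. As $1-1/k\geq1/2$, the geometric sum of these bounds over $\mathcal H$ is at most $C(kD)^{1-1/k}$. Now \eqref{eq:split} gives $\Theta^F\le C\max\{p^{-1/k},(kD)^{1-1/k}\}$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{theo:ES}(b)}

In \eqref{eq:Psi}, use $k=\lceil r\rceil$ if $\lceil r\rceil\le m$, and the term $d/m=mD$ otherwise. This gives $\Lambda\le C(1+rD)$. We may therefore assume that $rD$ is below a small absolute constant.

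Let $\ell=\lfloor cL\rfloor$, with $c$ fixed below, and $A=3d/\ell$. Let $q\geq2$ be the least integer with $2C_0^24^{-q}\le p$, so that $q\le Cr$. Put
$$
\eta=q/\ell,\qquad\rho=2C_0\eta,\qquad\varepsilon=2\rho+2e^{-\ell}\le CrD.
$$
By our assumption, $\eta\le1/4$ and $\varepsilon\le1/2$. Take $J$ from Lemma~\ref{lem:jackson}, and let $V$ have density proportional to $J^{2q}$ on $[0,A]$. The normalising integral is at least $\eta/C_0$, so
\begin{equation}\label{eq:V}
\E(|V-1|-\rho)_+\le\frac{2C_0}\eta\int_\rho^\infty v\Big(\frac{C_0\eta}v\Big)^{2q}\diff v\le2C_0^2\rho\,4^{-q}\le\rho p.
\end{equation}
In particular $|\E V-1|\le2\rho$.

On $[0,A]$ the function $P(y)=\E(V-y)_+$ is a polynomial with values in $[0,2]$ and degree at most $2q\sqrt A/\eta+2\le C\sqrt{d\ell}$. We fix $c$ so that
$$
g(\bfx)=R-\E V+\widetilde P(\bfx)
$$
is $m$-local, with $\widetilde P$ from Lemma~\ref{lem:transfer}. If $Y\le2$, then $g(\bfx)$ is the mean of $(R-V)_+$ over $V$. If $Y>2$, then $R>2$ and $|g-(R-1)|\le\varepsilon$. Using \eqref{eq:V} in the first case, we obtain everywhere
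$$
(R-1-\varepsilon)_+-\varepsilon p\le g\le(R-1+\varepsilon)_++\varepsilon p.
$$
Applying this to $\bfX/t$ shows that, for every $t>0$,
$$
\E_F(R-(1+\varepsilon)t)_+\le\E_G(R-(1-\varepsilon)t)_++2\varepsilon pt.
$$
If $Q_R^G=0$, then $\Theta^G=\E R/p\geq\Theta^F$. Otherwise take $t=Q_R^G/(1-\varepsilon)$. Then \eqref{eq:RU} gives $\Theta^F\le\Theta^G+4\varepsilon t\le(1+8\varepsilon)\Theta^G$. \qed

\subsection{Proof of Theorem~\ref{theo:MES}(a)}

In this proof, constants may depend on $a$. Let $k=\lceil a\rceil+1$, $\ell=\lfloor cL\rfloor$, $A=3d/\ell$ and $\eta=1/\ell$, with $c$ fixed below. The assumption $m^2\geq C_ad$ allows us to take $\ell$ larger than any given constant.

\emph{Step 1: local bounds for the crisis indicator.} Let $V$ have density $\varphi$ proportional to $y^kJ(y)^{2k+4}$ on $[0,A]$, with $J$ from Lemma~\ref{lem:jackson}. The normalising integral is at least a constant times $\eta$. Hence
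\begin{equation}\label{eq:phi}
\varphi(y)\le C\eta^{-1}\min(1,y)^k(1+|y-1|/\eta)^{-4},
\end{equation}
and $|\E V-1|\le C\eta$. Put $z_\pm=\E V\pm\eta\in[1/2,3/2]$ and
$$
P_\pm(y)=\pm\frac1\eta\int_0^y(z_\pm-v)\varphi(v)\,\diff v.
$$
These polynomials have degree at most $C\sqrt{d\ell}$, and they equal $0$ at $0$ and $1$ at $A$. On $[0,A]$, the function $P_+$ increases up to $z_+$ and then decreases, while $P_-$ decreases up to $z_-$ and then increases. Therefore
$$
P_+(y)\geq\ind(y>z_+),\qquad P_-(y)\le\ind(y>z_-).
$$
Use \eqref{eq:phi} to integrate $|P_\pm'|$ over $[0,y]$ if $y\le z_\pm$, and over $[y,A]$ otherwise. Since $|z_\pm-1|\le C\eta$, we get
$$
|P_\pm(y)-\ind(y>z_\pm)|\le C\xi(y/z_\pm),\qquad\xi(y)=\frac{\min(1,y)^k}{(1+|y-1|/\eta)^2}.
$$

Apply Lemma~\ref{lem:transfer} to $1-P_\pm$, and let $h_\pm$ be one minus the resulting function. If $Y\le2$, then $h_\pm=P_\pm(R)$. If $Y>2$, then $R>z_\pm$ and $|h_\pm-1|\le\delta/2$, where $\delta=Ce^{-\ell}\le1/2$. The functions $g_\pm(\bfx)=(1\pm\delta)h_\pm(z_\pm\bfx)$ thus satisfy, on all of $[0,\infty)^d$,
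\begin{equation}\label{eq:sandwich}
g_-\le\ind(R>1)\le g_+,\qquad g_+-g_-\le C\xi(R)+C\delta\,\ind(R>1).
\end{equation}
We fix $c$ so that $g_\pm$ are $(m-1)$-local. Then $x_jg_\pm$ is $m$-local for every $j$.

\emph{Step 2: comparison at a common threshold.} Fix $\tau$ and rescale so that $Q_R^G=1$. This preserves Condition~\ref{cond:tail}, and $\Theta^G\geq1$. Integrating the condition gives $\Prob_G(R>y)\le py^{-a}$ for $y\le1$. Hence $f_R(y)\le apy^{-a-1}$ for $y\le1$, and $f_R(y)\le ap/y$ for $y\geq1$. As $k\geq a+1$,
$$
\E_G[(1+R)\xi(R)]\le Cp\eta.
$$
By \eqref{eq:sandwich}, the means of $X_j\ind(R>1)$ under $F$ and under $G$ both lie between $\E_G(X_jg_-)$ and $\E_G(X_jg_+)$. Summing over $j$,
\begin{equation}\label{eq:common}
\sum_j\left|\E_F[X_j\ind(R>1)]-p\theta_j^G\right|\le\E_G[R(g_+-g_-)]\le Cp\,\Theta^G/\ell.
\end{equation}
In the same way, $|\Prob_F(R>1)-p|\le\E_G(g_+-g_-)\le Cp/\ell$.

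\emph{Step 3: moving the threshold.} Let $\zeta$ be a tail weight under $F$. The variable $\zeta-\ind(R>1)$ has constant sign and vanishes if $R>\max(1,Q_R^F)$. Thus
$$
\sum_j\left|p\theta_j^F-\E_F[X_j\ind(R>1)]\right|\le\max(1,Q_R^F)\,|p-\Prob_F(R>1)|.
$$
If $Q_R^F>1$, then $pQ_R^F\le\E_F[R\ind(R>1)]\le Cp\,\Theta^G$ by \eqref{eq:common}. The last display is therefore at most $Cp\,\Theta^G/\ell$. Adding \eqref{eq:common} gives $\Delta(F,G;\tau)\le C/\ell\le CD$, with a constant that does not depend on $\tau$. \qed

\section{Lower bounds}\label{app:lower}

A \emph{witness} is a signed measure $\sigma$ on $\{0,\ldots,d\}$ with $\sum_sP(s)\sigma(s)=0$ for all polynomials of degree at most $m$. Its positive and negative parts $\sigma_\pm$ have the same mass and the same first $m$ moments. Given a random count $S$, let $\bfX$ be the indicator vector of a uniformly chosen set of $S$ institutions. Any $i$ given coordinates all equal one with probability $\E[(S)_i]/(d)_i$. By inclusion--exclusion, the first $m$ moments of $S$ determine the $m$-variate margins.

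\begin{lemm}\label{lem:witness}
Let $p\le1/2$, let $\sigma$ be a witness with $\sigma(u)=1$, and let $0\le t<u$. Suppose that
$$
\sum_s|\sigma(s)|\le M_0,\qquad\sum_{s\neq u}(s-t)_+|\sigma(s)|\le M_1,
$$
and put $w=\min\{1,1/(pM_0)\}$. There are $F\sim_mG$ in $\Fd$ with $\Theta^F\geq u$ and $\Theta^G\le u-w(u-t-M_1)$.
\end{lemm}

\begin{proof}
The measures $wp\,\sigma_\pm+(1-w)p\,\delta_u$ have equal mass, which is at most $1/2+p\le1$. Put the remaining mass at $0$, and use the results as the laws of $S$ under $F$ and $G$. Then $\Prob_F(S=u)\geq p$, and \eqref{eq:RU} gives $\Theta^G\le t+wM_1+(1-w)(u-t)$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{theo:ES}(a)}

Let $\alpha_k=p^{-1/k}$ and $\beta_k=(kD)^{1-1/k}$ for $1\le k\le m$, and let $\beta_{m+1}=d/m$. Since $\Lambda\geq1$, we may assume $\Psi>1=\beta_1$. Let $k\le m$ be the largest index with $\beta_k<\Psi$. Then $\alpha_k\geq\Psi$ and $\beta_{k+1}\geq\Psi$. Put $K=\lfloor c\Psi\rfloor$ for a small absolute $c$. We may assume $K\geq2$, and it suffices to show $\Lambda\geq K/2$.

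Let $u=Kk$. Suppose that a polynomial $\omega$ has degree at least $m+2$ and only simple zeros, all in $\{0,\ldots,d\}$ and including $u$. By the formula for divided differences, the masses $\sigma(s)=\omega'(u)/\omega'(s)$ at its zeros form a witness with $\sigma(u)=1$. We use
$$
\omega(x)=\Pi(x)\,(x-u)\prod_{l=0}^k(x-l),
$$
where $\Pi$ will be positive and nonincreasing on $[0,u]$, with $\Pi(0)=1$. Then
\begin{equation}\label{eq:near}
|\omega'(u)|\le u^{k+1},\qquad\sum_{l=0}^k|\sigma(l)|\le\sum_{l=0}^k\frac{u^k}{l!(k-l)!}\le(2eK)^k.
\end{equation}

If $k=m$, take $\Pi=1$. This is allowed because $u\le d$.

If $k<m$, we add zeros at rescaled squares, as in the dual polynomial of \citet{spalek2008}. We have $K\le c\beta_{k+1}\le2ckD$, so we can assume $kD\geq8K\geq16$. Put
$$
x_i=\lfloor Di^2\rfloor\quad(k\le i\le m),\qquad\Pi(x)=\prod_{i=k}^m(1-x/x_i).
$$
The $x_i$ are distinct and at most $d$, and $x_i-u\geq Di^2/2$. Rounding costs little: $|x_l-x_i|\geq D|l^2-i^2|-1$, and
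$$
\prod_{\substack{k\le l\le m\\ l\neq i}}\Big(1-\frac1{D|l^2-i^2|}\Big)\geq\exp\Big(-\frac2D\sum_{l\neq i}\frac1{(l-i)^2}\Big)\geq e^{-8/D}\geq2^{-k}.
$$
Moreover,
$$
\prod_{\substack{1\le l\le m\\ l\neq i}}\frac{|l^2-i^2|}{l^2}=\frac{(m-i)!(m+i)!}{2\,m!^2}\geq\frac12,\qquad
\prod_{1\le l<k}\frac{i^2-l^2}{l^2}\le\frac{i^{2k-2}}{(k-1)!^2}.
$$
Hence $|\Pi'(x_i)|\geq2^{-k-1}(k-1)!^2/(Di^{2k})$, and
$$
|\omega'(x_i)|\geq(Di^2/2)^{k+2}|\Pi'(x_i)|\geq2^{-2k-3}(k-1)!^2D^{k+1}i^4.
$$
With \eqref{eq:near} and $k!\geq(k/e)^k$, this gives
$$
\sum_{i=k}^mx_i|\sigma(x_i)|\le\frac{2^{2k+3}u^{k+1}}{(k-1)!^2D^k}\sum_{i\geq k}i^{-2}\le kK\Big(\frac{CK}{kD}\Big)^k\le k.
$$
The last step holds for small $c$, because $K\le2c(kD)^{k/(k+1)}$. In particular $\sum_i|\sigma(x_i)|\le1$.

In both cases Lemma~\ref{lem:witness} applies with $t=k$, $M_1=k$ and $M_0=(7K)^k\le1/p$. Then $w=1$, $\Theta^F\geq Kk$ and $\Theta^G\le2k$. \qed

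\subsection{A localised witness}

The remaining lower bounds need a witness with an isolated atom near $L$.

\begin{lemm}\label{lem:local}
There are absolute constants $c_1>0$ and $C_1\geq1$ such that, for integers $1\le m,q\le c_1d$, there are a witness $\sigma$ supported in $[0,d/2]$ and an integer $u\in(2q,C_1(q+L)]$ with $\sigma(u)=1$ and
$$
\sum_s|\sigma(s)|\le e^{C_1q},\qquad\sum_{s\neq u}(s-u+2q)_+|\sigma(s)|\le q,\qquad|\sigma(s)|\le\frac{C(q)}{(1+|s-u|)^q},
$$
where $C(q)$ depends only on $q$.
\end{lemm}

\begin{proof}
\emph{Step 1: a witness of bounded Euclidean norm.} Let $h=\lfloor d/4\rfloor$ and $s_*=\lceil128L\rceil+2^{16}q$. For small $c_1$ we have $m\le h$, $h\geq d/8$ and $s_*\le h/2$. Thus $s_*(h-s_*+1)\geq8m^2\geq4m(m+1)$. On functions on $\{0,\ldots,h\}$, with the Euclidean inner product, consider the symmetric operator of the discrete Chebyshev polynomials,
$$
\mathcal AP(s)=s(h-s+1)\{P(s)-P(s-1)\}-(s+1)(h-s)\{P(s+1)-P(s)\}.
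$$
It maps $s^n$ to $n(n+1)s^n$ plus terms of lower degree. Hence, if $\deg P\le m$,
$$
\sum_{s=1}^hs(h-s+1)\{P(s)-P(s-1)\}^2=\langle P,\mathcal AP\rangle\le m(m+1)\|P\|_2^2.
$$
In particular $|P(s_*)-P(s_*-1)|\le\|P\|_2/2$. So the projection of $\delta_{s_*}-\delta_{s_*-1}$ on these polynomials has norm at most $1/2$. The residual is orthogonal to them, has norm at most $\sqrt2$, and is at least $1/2$ at $s_*$. After a shift and a rescaling, we obtain a signed measure $\sigma_0$ on $\{-s_*,\ldots,h-s_*\}$ that annihilates the polynomials of degree at most $m$, with $\sigma_0(0)=1$ and $\|\sigma_0\|_2\le3$.

\emph{Step 2: isolating the atom.} Let $\mathcal Y=\{q+\frac12,q+\frac32,\ldots,2^{16}q-\frac12\}$, and put
$$
\Gamma(v)=\prod_{i=1}^q\Big(1-\frac{v^2}{i^2}\Big),\qquad\Omega(v)=\prod_{y\in\mathcal Y}\Big(1+\frac vy\Big).
$$
By partial fractions, $\Gamma(v)/\Omega(v)=\sum_{y\in\mathcal Y}b_y/(v+y)$ with $b_y=\Gamma(-y)/\Omega'(-y)$. Set $u=2s_*$ and
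$$
\sigma=\sum_v\sigma_0(v)\sum_{y\in\mathcal Y}b_y\,\frac{\delta_{u+2v}-\delta_{u-2y}}{v+y}.
$$
This measure is supported in $\{0,\ldots,2h\}$. It is a witness, because $\{P(u+2v)-P(u-2y)\}/(v+y)$ is a polynomial in $v$ of degree less than $m$ whenever $\deg P\le m$. The points $u-2y$ are odd and smaller than $u-2q$. At even points, $\sigma(u+2v)=\sigma_0(v)\Gamma(v)/\Omega(v)$, which is $1$ for $v=0$ and vanishes for $1\le|v|\le q$.

\emph{Step 3: the three estimates.} Let $n=|\mathcal Y|=(2^{16}-1)q$. Then
$$
|\Gamma(-y)|\le(2^{16}e)^{2q},\qquad|\Omega'(-y)|\geq\frac{2^{1-n}(n-1)!}{(2^{16}q)^n}\geq e^{-Cq}.
$$
By Cauchy--Schwarz, $\sum_v|\sigma_0(v)|/|v+y|\le3\pi$. The first estimate follows. The third follows from the first and from the fact that $\Gamma/\Omega$ depends only on $q$, has no integer pole, and has degree at most $-q$.

For the second, let $v>q$. For $1\le l\le16$, the interval $(2^{l-1}q,2^lq)$ contains $2^{l-1}q$ points of $\mathcal Y$. By Bernoulli's inequality, they contribute a factor of at least $(1+v/(2q))^q$ to $\Omega(v)$. Also $|\Gamma(v)|\le(ev/q)^{2q}\le(1+v/(2q))^{6q}$. The sum in question is therefore at most
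\[
\sum_{v>q}6(v+q)\Big(1+\frac v{2q}\Big)^{-10q}\le12q\int_q^\infty\Big(1+\frac v{2q}\Big)^{1-10q}\diff v\le3q\Big(\frac23\Big)^8\le q.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{theo:ES}(b)}

Let $m\le c_1d$ and $q=\max\{1,\lfloor\min(r/C_1,L)\rfloor\}$. Then $q\le m$, so Lemma~\ref{lem:local} applies. Use Lemma~\ref{lem:witness} with $t=u-2q$, $M_1=q$ and $M_0=e^{C_1q}$. Our choice of $q$ ensures $w\geq e^{-C_1}$. Hence
\[
\Lambda-1\geq\frac{wq}u\geq\frac{cq}{q+L}\geq c\min(1,rD).\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{theo:MES}(b) and (c)}

Take $\sigma$ and $u$ from Lemma~\ref{lem:local}, with $q$ specified below. The sums $\sum_{s\geq s_0}s\sigma(s)$ for $s_0=u$ and $s_0=u+1$ differ by $u$. Choose $s_0\in\{u,u+1\}$ so that the sum has absolute value at least $u/2$.

Fix disjoint groups $I_1,I_2$ of $\lfloor d/2\rfloor$ institutions each. For $b>0$ and a finite measure $\pi$ on counts, let $\pi^{(i)}$ be the induced measure of
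$$
\bfX=b\,(\bfone_B+U\bfone/d).
$$
Here $S$ is drawn from $\pi$, $B$ is a uniform subset of $I_i$ of size $S$, and $U$ is an independent uniform variable on $(0,1)$. Thus $R=b(S+U)$. Define
$$
F=\mu+\epsilon\big(\sigma_+^{(1)}+\sigma_-^{(2)}\big),\qquad G=\mu+\epsilon\big(\sigma_-^{(1)}+\sigma_+^{(2)}\big),
$$
where $\epsilon>0$ and $\mu$ is a nonnegative measure that brings the total mass to one. Then $F\sim_mG$. In both laws, the second summand contributes $\epsilon|\sigma(\lfloor x/b\rfloor)|/b$ to the density of $R$ at $x$. Hence $R$ has the same law under $F$ and $G$.

Suppose that this law is continuous and that $\Prob(R>bs_0)=p$. The contributions of $\mu$ and of the term $U\bfone/d$ to each MES are the same under both laws. Therefore
\begin{equation}\label{eq:gap}
\Big|\sum_{j\in I_1}(\theta_j^F-\theta_j^G)\Big|=\frac{\epsilon b}p\Big|\sum_{s\geq s_0}s\sigma(s)\Big|\geq\frac{\epsilon\,bs_0}{4p}.
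\end{equation}

\emph{Part (b).} Take $q=\lceil1/\gamma\rceil+1$. Lemma~\ref{lem:local} applies, because $1\le m\le c_\gamma d$. Let $f$ and $Q$ be the density and the $\tau$-quantile of \eqref{eq:pareto}, and put $b=Q/s_0$. Since $p\le1/2$,
$$
Qf(Q)=p(1-p^\gamma)/\gamma\geq c_\gamma p,\qquad f(x)\geq f(Q)\min(1,Q/x)^{1+1/\gamma}.
$$
If $\lfloor x/b\rfloor=s$, then $x/Q\le2+|s-u|$. By the decay of $\sigma$, we can choose $\epsilon=c_\gamma p/s_0$ so that $\epsilon|\sigma(\lfloor x/b\rfloor)|/b\le f(x)$ for all $x$. Let $\mu$ have radial density $f(x)-\epsilon|\sigma(\lfloor x/b\rfloor)|/b$ and an independent angle with law $H$.

Both laws now satisfy \eqref{eq:pareto}. They coincide with $\mu$ outside a bounded set, so both are regularly varying with angular measure $H$. Their ES is $Q+\gamma(1+Q)/(1-\gamma)\le C_\gamma Q$. By \eqref{eq:gap},
$$
\Delta(F,G;\tau)\geq c_\gamma/s_0\geq c_\gamma\min(1,D).
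$$

\emph{Part (c).} Take $q=3$, $b=1$ and $\epsilon=p/\sum_s|\sigma(s)|\geq cp$. The second summand of $F$ and of $G$ then has mass $p$. Let $\mu$ be carried by the diagonal, with radial mass spread uniformly over $[0,1]$ and over $[s_0,s_0+1]$, in the proportions that give $\Prob(R>s_0)=p$. By the decay of $\sigma$, we have $\Theta^G\le s_0+C\le Cs_0$. Now \eqref{eq:gap} gives $\Delta(F,G;\tau)\geq c$. \qed

\section{Proof of Proposition~\ref{prop:inference}}

(a) Let $\zeta_n$ be a tail weight under $F_n$. The joint laws of $(\bfX,\zeta_n)$ are tight. The coordinates are uniformly integrable, because they are nonnegative and their laws and means converge. The quantiles $Q_R^{F_n}\le\E_{F_n}R/p$ are bounded. Every subsequence thus has a further subsequence along which these quantiles tend to some $t$, and $(\bfX,\zeta_n)$ converges in law to some $(\bfX,\zeta)$.

The limiting law $F$ of $\bfX$ satisfies $F\sim_mG$. Moreover $\E\zeta=p$, with $\zeta=1$ on $\{R>t\}$ and $\zeta=0$ on $\{R<t\}$ almost surely. So $\zeta$ is a tail weight, and $\theta_j^{F_n}\to\E(X_j\zeta)/p$ along the subsequence. Apply the definition of $\Lambda$ and Theorem~\ref{theo:MES}(a).

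(b), (c) Condition on any external randomisation. For each possible list of positions read, the event that this list is chosen and that the values read lie in a given set depends only on those positions. They include at most $m$ coordinates of each observation. An $m$-wise estimator therefore has the same law under $F$ and $G$ when $F\sim_mG$. For large $n$, its two accuracy regions each have probability above $1/2$ under this law, so they intersect. In (b) this gives $\Theta^F/\Theta^G\le\lambda^2$ for every such pair. In (c) it gives $\Delta(F,G;\tau)\le2\varepsilon$ for the pair in Theorem~\ref{theo:MES}(b), which has $\Theta^F=\Theta^G$. \qed

\end{document}
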